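\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Large Deviations at Speed $n\ln n$ for Maximum Satisfiability of
Regular Random Formulas with Large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how unlikely it is for a regular random $k$-SAT formula on $n$
variables to be less satisfiable than a typical one. A formula is
$p$-satisfiable if some assignment violates at most a fraction $(1-p)2^{-k}$
of its clauses. Let the clause density be asymptotic to $\rho2^k$ with $\rho$
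fixed, and let $p_\rho\le1$ be the largest $p$ allowed by the first moment
bound. Rathi, Aurell, Rasmussen, and Skoglund used the second moment method
and a concentration inequality, which together give failure probability
$e^{-\Omega(n)}$. We determine how far this can be improved when $k$ is a
large constant and $n\to\infty$. For each fixed $p\in(0,p_\rho)$, a formula
from their configuration model fails to be $p$-satisfiable with probability
$n^{-Rn}$, where $R=(2+o_k(1))k\rho(p_\rho-p)$. If no clause may repeat a
variable, then $R$ lies between constant multiples of $2^k/k$ and $k2^k$. In
the uniform model, the failure probability is at least $e^{-O(n)}$. The proof
plants an assignment inside the set of failing formulas.
\end{abstract}

\section{Regular Formulas and Failure Probability}
A $k$-SAT formula on $n$ boolean variables is a list of $m=\alpha n$ clauses,
each of which is the OR of $k$ literals. In the regular model of
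\cite{BDIS05}, each of the $2n$ literals carries $r$ edges. Thus
$\alpha=2r/k$, and the number of edges is $N=2rn=km$. A {\it configuration}
formula is an ordering $F=(e_1,\dots,e_N)$ of all the edges. Its clauses
$c_1,\dots,c_m$ are the consecutive runs of $k$ edges. A regular random formula
is a uniformly random ordering. We call a clause {\it legal} if its $k$
variables are distinct, and a formula {\it simple} if all its clauses are
legal. The {\it uniform} model instead draws $m$ legal clauses independently.

Let $V=V(F)$ be the least number of clauses violated by an assignment. The
formula is {\it $p$-satisfiable} if $V\le(1-p)2^{-k}m$. Logarithms are natural,
$h$ is the binary entropy function, and
\[
\phi(p)\triangleq p+(1-p)\ln(1-p).
\]

For the uniform model, Achlioptas, Naor, and Peres \cite{ANP07} showed that
the $p$-satisfiability threshold is asymptotic, as $k$ grows, to the first
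moment bound $\alpha_u^*(p)=2^k\ln(2)/\phi(p)$. Rathi, Aurell, Rasmussen, and
Skoglund \cite{RARS} proved the same upper bound for the regular model. They
also gave a second moment condition for a lower bound and checked it
numerically for $k=3,6,12$. To reach high probability they used the
concentration inequality of \cite{BFU93}. Where their condition holds at $p$,
this gives failure probability $e^{-\Omega(n)}$ for every smaller $p$.

Typical formulas are now much better understood. The satisfiability threshold
of regular formulas was found for large $k$ in \cite{CP16}, and their number
of solutions was studied in \cite{CW18}. Variational formulas for maximum
satisfiability are given in \cite{CoP19} for regular formulas with independent
signs and in \cite{Pan26} for the uniform model. For the failure probability,
we know of no published bound better than $e^{-\Omega(n)}$ at densities near
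$\alpha_u^*(p)$. The closest large deviation results concern other quantities.
In dense spin glasses without external field, an atypically poor optimum was
predicted to have probability $e^{-\Theta(n^2)}$ \cite{PR10}, and a bound of
this order was proved for spherical models in \cite{HS23}. In random regular
graphs, the speed $n\ln n$ is known for triangle counts \cite{HLM19}.

In this work we find the speed and, asymptotically in $k$, the rate of the
failure probability. Fix $\rho>0$ and degrees $r=r_k$ with
$\alpha2^{-k}\to\rho$. Define $p_\rho$ by $\rho\phi(p_\rho)=\ln2$ if
$\rho>\ln2$, and put $p_\rho=1$ otherwise. Let
$x_\rho\triangleq\rho(1-p_\rho)$. For fixed $x>x_\rho$, large $k$, and
$n\to\infty$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:intro}
\prob(V\ge xn)=n^{-(2+o_k(1))k(x-x_\rho)n}.
\end{equation}
So each excess violated clause costs a factor of about $n^{2k}$. This covers
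$p$-satisfiability at any fixed fraction, less than one, of the density
$\alpha_u^*(p)$. For simple formulas and $x_\rho<x<\rho$, Theorem
\ref{thm:simple} shows that the speed is again $n\ln n$, and that the rate is
$2^k$ up to a factor $O(k)$.

We always take $k$ large first and then let $n\to\infty$ with $k\mid2rn$. The
symbol $o(\cdot)$ refers to the limit in $n$. We write $o_k(1)$ for a quantity
which, for $n\ge n_0(k)$, is bounded in absolute value by a sequence tending
to zero with $k$. From here on, constants in $O(\cdot)$ are independent of $k$
and $n$, while those in $O_k(\cdot)$ may depend on $k$. The next section
constructs the formulas which limit any improvement.

\section{Lower Bound on Failure Probability via First Moment}
In the following lemma we force contradictory pairs of clauses and apply the
first moment method to the rest of the formula.

\begin{lemma}\label{lem:lower}
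Let $\epsilon\in(0,1)$. For large $k$, large $n$, and all
$x\in[x_\rho+\epsilon,\lfloor\alpha/2\rfloor]$,
\[
\prob(V\ge xn)\ge n^{-(2+\epsilon)k(x-x_\rho)n}.
\]
\end{lemma}
\begin{IEEEproof}
If $\rho>\ln2$ and $x\le k$, fix $p'\in(p_\rho,1)$ such that
$x'\triangleq\rho(1-p')\ge x_\rho-\epsilon^2/4$. Otherwise put $x'=0$. In both
cases $\epsilon\le x-x'\le(1+\epsilon/4)(x-x_\rho)$ for large $k$.

Choose $\lceil(x-x')n/\lfloor r/k\rfloor\rceil\le n$ variables. For each of
their literals, fix $\lfloor r/k\rfloor$ disjoint sets of $k$ of its edges.
This gives $g=2(x-x')n+O_k(1)$ sets. They all become clauses with probability
\[
\frac{m!}{(m-g)!}\,\frac{(k!)^g(N-kg)!}{N!}\ge\frac{g!}{N^{kg}}
\ge n^{-(k-1)g}e^{-O_k(n)}.
\]
Every assignment violates $g/2\ge(x-x')n$ of these clauses. This settles the
case $x'=0$.

If $x'>0$, then $(m-g)2^{-k}=(\rho+o_k(1))n$. Given the event above, the other
edges are in uniformly random order. Any fixed assignment makes exactly half of
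them false. Their truth values are therefore independent fair bits, conditioned
on an event of probability at least $1/(N+1)$. By the Chernoff bound, the
expected number of assignments violating at most $x'n$ of the other clauses is
at most $(N+1)2^ne^{-(\rho\phi(p')+o_k(1))n}$. This tends to zero, since
$\rho\phi(p')>\ln2$.
\end{IEEEproof}

For simple formulas we need only the following two facts.

\begin{lemma}\label{lem:simple}
A regular random formula is simple with probability $e^{-O_k(n)}$. For fixed
$x\in(0,\rho)$, large $k$, and large $n$, some simple formula has $V\ge xn$.
\end{lemma}
\begin{IEEEproof}
Sort the edges by variable and cut the list into $k$ runs of length $m$. With
probability $(m!)^k/N!\ge k^{-N}$, every clause takes its $i$-th edge from the
$i$-th run for all $i$. Fewer than $k$ variables meet two runs, so the formula
is then simple with probability $1-o(1)$.

Every assignment violates one of the $2^k$ legal clauses on a given set of $k$
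variables. The edges of these variables suffice for
$\lfloor r2^{1-k}\rfloor=(\rho+o_k(1))k$ copies of this family. Using disjoint
sets of variables, form $\lceil xn\rceil$ copies in total. More than $2r$
clauses remain to be filled. Sort the unused edges by variable and deal them
cyclically to these clauses. All the resulting clauses are legal.
\end{IEEEproof}

\section{Entropy Inequality}
Call a nonempty set $\cB$ of configuration formulas {\it symmetric} if it is
closed under reordering the clauses, reordering the edges inside a clause, and
renaming the variables. Define $R$ by $|\cB|/N!=n^{-Rn}$. In this section and
the next, $F$ is uniform on a symmetric set $\cB$. All estimates are uniform in
$\cB$.

Fix $\zeta\in(0,1/2]$. Let $\pi_j$ be the conditional probability of the
observed edge $e_j$ given $e_1,\dots,e_{j-1}$. Position $j$ is {\it fresh} if
$\pi_j\le n^{-\zeta}$, and {\it stale} otherwise. A clause is fresh if all its
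positions are. We first show that a large set has few stale positions.

\begin{lemma}\label{lem:stale}
The expected number of stale positions is at most $Rn/(1-\zeta)+o(n)$. At most
$n^\zeta$ clauses have a stale first position.
\end{lemma}
\begin{IEEEproof}
We have $\sum_j\ln(N\pi_j)=\ln(N^N/|\cB|)\le Rn\ln n+N$. For $w>0$ and $K\ge1$,
\begin{equation}\label{eq:log}
\ln w\ge\mathbf 1\{w\ge K\}\ln K-1/w.
\end{equation}
Take $w=N\pi_j$ and $K=n^{1-\zeta}$. Since $E(1/(N\pi_j))\le1$, the first claim
follows. By symmetry, given the earlier clauses, the first edge of a clause is
uniform among the unused edges. This gives the second claim.
\end{IEEEproof}

Let $\mu$ be the law of a vector $\xi\in\Omega^n$, where $\Omega=\{\pm1\}$ or
$\Omega=\{\pm1\}^2$. For an edge $e$ of a variable $v$, put $\xi_e=\xi_v$ if
the literal is positive and $\xi_e=-\xi_v$ if it is negative. We write $\mu(f)$
for an expectation, and $\mu_v$, $\mu_e$, $\mu_c$ for the laws of $\xi_v$,
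$\xi_e$, and $\xi_c=(\xi_e)_{e\in c}$. Entropy, mutual information, and
relative entropy are denoted by $H$, $I$, and $D$. We often use the variational
inequality
\begin{equation}\label{eq:dv}
D(\mu\|\mu')\ge\mu(G)-\ln\mu'(e^G).
\end{equation}
Put $T(\mu_c)\triangleq D(\mu_c\|\bigotimes_{e\in c}\mu_e)
=\sum_{e\in c}H(\mu_e)-H(\mu_c)$.

We call $\mu$ {\it decorrelated} if, for every $z\in\Omega$, the covariance
matrix of $(\mathbf 1\{\xi_v=z\})_v$ has operator norm at most $2\ln^2n$. The
next lemma says that such a law factorizes along unpredictable edges.

\begin{lemma}\label{lem:factor}
Let $\mu$ be decorrelated. Let $(e_1,\dots,e_\ell)$, $\ell\le2k$, be a random
sequence of edges with an arbitrary law $Q$. Put
\[
d_i=\|\mu_{(e_1,\dots,e_i)}-\mu_{(e_1,\dots,e_{i-1})}\otimes\mu_{e_i}\|_1.
\]
Then
\[
E\big(d_i\,\mathbf 1\{Q(e_i\mid e_1,\dots,e_{i-1})\le n^{-\zeta/2}\}\big)
=O_k(n^{-\zeta/5}).
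\]
\end{lemma}
\begin{IEEEproof}
For any event $A$ and any $z$, Cauchy--Schwarz and the norm bound give
$\sum_v\Cov(\mathbf 1_A,\mathbf 1\{\xi_v=z\})^2\le\ln^2n$. Fix
$e_1,\dots,e_{i-1}$. Then $d_i$ is the sum of at most $4^i$ absolute values of
such covariances, taken at the variable of $e_i$. The edges counted by the
indicator give each variable probability at most $2rn^{-\zeta/2}$. So the
conditional expectation is at most $4^i(2rn^{-\zeta/2}\ln^2n)^{1/2}$.
\end{IEEEproof}

Note that $\sum_id_i$ bounds the distance from $\mu_{(e_1,\dots,e_\ell)}$ to the
product of its marginals. We now show that correlations on different fresh
clauses reduce entropy additively, as they would on a tree.

\begin{lemma}\label{lem:bethe}
Let $\cH$ be a finite random variable which determines $F$, a decorrelated law
$\mu$, and a set $\cM$ of legal clauses of $F$ with pairwise disjoint variable
sets. Then $\cH$ determines a set $\cL$ of clauses with
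$E|\cL|\le(2k/\zeta)E|\cM|+o(n)$ such that
\begin{multline*}
EH(\mu)\le E\sum_vH(\mu_v)-E\sum_{c\in\cM}T(\mu_c)\\
-E\sum_{c\text{ fresh},\ c\notin\cL}T(\mu_c)+o(n).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Draw $\xi$ from $\mu$ given $\cH$. Let $\delta=1/\ln n$. Replace each entry $w$
of $\mu_e$ and of $\mu_{c_t}$ by $\delta(\lfloor w/\delta\rfloor+1)$, and call
the resulting vectors $\hat\mu_e$ and $\hat\mu_t$. Let $\omega$ record these
vectors for all $e$ and $t$, together with the indices and the edges of the
clauses in $\cM$. Then $H(\omega)\le kE|\cM|\ln n+o(n\ln n)$.

Define $\pi_j'$ as $\pi_j$, but conditioning also on $\omega$. Call a clause
$\omega$-fresh if $\pi_j'\le n^{-\zeta/2}$ at all its positions. Let $\cL$
consist of the fresh clauses which are not $\omega$-fresh. We have
$\sum_jE\ln(\pi_j'/\pi_j)=I(F;\omega)\le H(\omega)$ and
$E(\pi_j/\pi_j')\le1$. Hence (\ref{eq:log}) with $K=n^{\zeta/2}$ gives the
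bound on $E|\cL|$.

By the chain rule,
\begin{equation}\label{eq:chain}
EH(\mu)\le H(\xi\mid F,\omega)
=H(\xi\mid\omega)-\sum_tI(\xi;c_t\mid c_{<t},\omega).
\end{equation}
Split the variables into the clauses of $\cM$ and singletons. The variable
$\omega$ determines this partition, and it determines the marginal of $\mu$ on
each part up to $\delta$ in each entry. Subadditivity and uniform continuity of
entropy give
\[
H(\xi\mid\omega)\le E\sum_vH(\mu_v)-E\sum_{c\in\cM}T(\mu_c)+o(n).
\]

To bound the $t$-th mutual information, apply (\ref{eq:dv}) to
\[
G(c,\xi)=\mathbf 1\{c\text{ is $\omega$-fresh}\}
\ln\frac{\hat\mu_t(\xi_c)}{\prod_{e\in c}\hat\mu_e(\xi_e)}.
\]
The reference law replaces $c_t$ by a clause $c'$, drawn independently from the
law of $c_t$ given $(c_{<t},\omega)$. Given $\cH$, Lemma \ref{lem:factor}
applies to $c'$. The ratio in $G$ is at most $2\delta^{-k}$, and its mean under
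$\bigotimes_{e\in c'}\mu_e$ is at most $\sum_z\hat\mu_t(z)\le1+4^k\delta$.
Therefore $Ee^{G(c',\xi)}\le1+o(1)$. On the other hand, if $c_t$ is
$\omega$-fresh, then $E(G(c_t,\xi)\mid\cH)\ge T(\mu_{c_t})-4k\delta$. Thus
\[
I(\xi;c_t\mid c_{<t},\omega)\ge
E\big(\mathbf 1\{c_t\text{ is $\omega$-fresh}\}T(\mu_{c_t})\big)-o(1).
\]
Substituting in (\ref{eq:chain}) and using $T\ge0$ proves the lemma.
\end{IEEEproof}

{\it Remark:} For uniformly random regular graphs, entropy inequalities of this
kind come from first moment counts \cite{Bow10,BS18}. Here the law of $F$ has
no known form, and freshness takes the place of the count.

\section{Upper Bound on Failure Probability via Planting}
Fix $p\in(0,p_\rho)$ and put $\theta=1-p$. We generate $F$ clause by clause,
together with a hidden assignment which violates few of the fresh clauses.
Unlike the usual planted model \cite{AC08}, our procedure leaves the law of $F$
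exactly uniform on $\cB$.

Choose a constant $\gamma\in(0,2^{-42}]$ with
\begin{equation}\label{eq:gamma}
\rho\phi(p)<(1-2\gamma)\ln2.
\end{equation}
Put $\lambda=2^{-10k}$, so that $(4\gamma)^{k/4}\le\lambda$. Split the variables
into $L=\lceil8/\gamma\rceil$ classes $U_1,\dots,U_L$ whose sizes differ by at
most one, and let $U_0=\emptyset$.

For $\sigma\in\{\pm1\}^n$, let $\sigma_e=1$ mean that the literal of $e$ is
false. With $\sigma_S=\prod_{e\in S}\sigma_e$ for a set $S$ of edges, the
indicator that $c$ is violated is $V_c=2^{-k}\sum_{S\subseteq c}\sigma_S$.
Define
\[
\chi_c\triangleq2^{-k}\sum_{S\subseteq c,\ |S|\ge k/4}\sigma_S,\qquad
\psi_c\triangleq1-p\chi_c.
\]
Removing the terms of low degree extends the balancing idea of \cite{AcP04}.
Let $\eta=2^{-k}\sum_{j<k/4}\binom kj\le e^{-k/8}$. Then $\chi_c=1-\eta$ when
$V_c=1$, and $|\chi_c|\le\eta$ otherwise. Let $u$ denote a uniform law, and let
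$\nu$ be the law on $\{\pm1\}^k$ with density $\psi_c$ relative to $u$. We have
$D(\nu\|u)=u(\phi(p\chi_c))$, $\phi(w)\le w^2$, and
$u((V_c-\chi_c)^2)=2^{-k}\eta$. Hence
\begin{equation}\label{eq:nu}
\nu(V_c)=2^{-k}(\theta+p\eta),\quad D(\nu\|u)\le2^{-k}(\phi(p)+\eta).
\end{equation}

Draw $\sigma$ uniformly. We build a {\it history} consisting of the clauses
$c_1,\dots,c_m$, with a round of {\it messages} before each clause and after the
last. At any time, $\mu$ denotes the law of $\sigma$ given the history. Write
$\sigma|_a$ for the restriction of $\sigma$ to $U_a$, and put
\[
b_v=\mu(\sigma_v),\quad y_v^a=\mu(\sigma_v\mid\sigma|_a),\quad
q_v^a=\mu\big((y_v^a)^2\big).
\]
For an edge $e$ of $v$, put $b_e=\mu(\sigma_e)$ and $q^a_e=q_v^a$. As the history
grows, $b_v$ is a martingale. By Jensen's inequality, $q_v^a$ is a submartingale
and $q_v^a\ge b_v^2$. Let $\mu^a$ be the law of a pair $(\sigma,\tau)$, where
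$\sigma$ has law $\mu$ and $\tau$ is an independent sample from
$\mu(\,\cdot\mid\sigma|_a)$. Then $\mu^a(\sigma_v\tau_v)=q_v^a$.

A message is the value of a function of $\sigma$ taking at most $n$ values. Let
\[
\Phi=\sum_{a=0}^L\sum_v\big(q_v^a+(q_v^a)^2\big).
\]
In each round, as long as some message would raise $\Phi$ by at least $\ln^2n$
in conditional expectation, we append one, chosen by a fixed rule. Each such
message shrinks the support of $\mu$, so the round ends. This is a variant of
the pinning method of \cite{Mon08,RT12}; see also \cite{Eld20}.

\begin{lemma}\label{lem:messages}
After each round, $\mu$ and $\mu^1,\dots,\mu^L$ are decorrelated. The
conditional entropies of all the messages have expected sum $o(n)$.
\end{lemma}
\begin{IEEEproof}
The submartingale $\Phi$ lies in $[0,2(L+1)n]$. So the expected number of
messages is $O(n/\ln^2n)$. Each has entropy at most $\ln n$, which gives the
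second claim.

Let $X\in[-1,1]^n$ be a random vector, let $w$ be a top unit eigenvector of
$\Cov(X)$, and let $M=\lfloor\langle w,X\rangle\rfloor$. Then $M$ takes at most
$n$ values, and
\[
\sum_v\Var E(X_v\mid M)\ge\Var E(\langle w,X\rangle\mid M)\ge\|\Cov(X)\|-1.
\]
First apply this to $X=\sigma$ conditionally on $\sigma|_a$, with covariance
matrix $C^a$. The message raises $\sum_vq_v^a$ by at least $\mu(\|C^a\|)-1$ in
expectation. Next apply it to $X^a=((y_v^a)^2)_v$. This message is a function
of $\sigma|_a$, so it leaves $y^a$ unchanged. It raises $\sum_v(q_v^a)^2$ by at
least $\|\Cov(X^a)\|-1$ in expectation. No term of $\Phi$ decreases in
expectation. Thus, at the end of a round, both $\mu(\|C^a\|)$ and
$\|\Cov(X^a)\|$ are at most $\kappa\triangleq\ln^2n+1$.

The case $a=0$ shows that $\|\Cov(\sigma)\|\le\kappa$. Under $\mu^a$, the
covariance matrix of $(\sigma_v\tau_v)_v$ is
\[
\mu\big(C^a\circ(C^a+2y^a(y^a)^{\mathsf T})\big)+\Cov(X^a),
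\]
where $\circ$ is the entrywise product. Schur's inequality
$\|A\circ B\|\le\|A\|\max_vB_{vv}$ for positive semidefinite matrices bounds its
norm by $3\kappa$. Each indicator of a value of $(\sigma_v,\tau_v)$ has the form
$(1\pm\sigma_v\pm\tau_v\pm\sigma_v\tau_v)/4$. The corresponding covariance
matrices have norm at most $((2+\sqrt3)/4)^2\kappa\le2\ln^2n$.
\end{IEEEproof}

We now describe how $c_t$ is drawn. Let $Q$ be the law of the $t$-th clause of a
uniform member of $\cB$, given $c_1,\dots,c_{t-1}$. A candidate clause $c$ is
{\it active} if it is fresh and if, for all $1\le a\le L$,
\begin{equation}\label{eq:active}
\Big\|\mu^a_c-\bigotimes_{e\in c}\mu^a_e\Big\|_1\le\lambda
\quad\text{and}\quad\sum_{e\in c}q_e^a\le\gamma k.
\end{equation}
Put $f_c=-p(\chi_c-\mu(\chi_c))$ for active $c$, and $f_c=0$ otherwise. Let
$\bar f=\sum_cQ(c)f_c$ and $g_c=f_c-\bar f$. Given $\sigma$ and the history, we
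choose
\begin{equation}\label{eq:rule}
c_t=c\quad\text{with probability}\quad Q(c)\big(1+g_c(\sigma)\big).
\end{equation}
Let $\cH$ be the final history, and let $\cA$ be the set of clauses which were
active when drawn. The next lemma justifies the rule and bounds the information
it reveals.

\begin{lemma}\label{lem:step}
For large $k$, rule (\ref{eq:rule}) defines a probability law, and the resulting
$F$ is uniform on $\cB$. At each step $\mu(\bar f^2)=o(1)$. Moreover,
\begin{align}
I(\sigma|_a;\cH)&=O(2^{-9k})n\quad\text{for }1\le a\le L,\label{eq:leak}\\
I(\sigma;\cH)&\le E\sum_{c\in\cA}\ln\psi_c(\sigma)+O(2^{-4k})n.\label{eq:info}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $c$ be active. If $S\subseteq c$ and $|S|\ge k/4$, the inequality of
arithmetic and geometric means gives
$\prod_{e\in S}q^a_e\le(4\gamma)^{k/4}\le\lambda$. Since $b_e^2\le q_e^a$, the
mean of $\sigma_S\tau_{S'}$ under $\bigotimes_e\mu^a_e$ has absolute value at
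most $\lambda$ for any two such sets $S,S'$. By (\ref{eq:active}),
\begin{equation}\label{eq:pred}
\mu\big(\mu(\chi_c\mid\sigma|_a)^2\big)
=\mu^a\big(\chi_c(\sigma)\chi_c(\tau)\big)\le2\lambda.
\end{equation}
In particular $|\mu(\chi_c)|\le\sqrt{2\lambda}$. Hence, for every $c$,
$1+g_c\ge\theta-\eta-2\sqrt{2\lambda}\ge\theta/2$. Also $\sum_cQ(c)g_c=0$, so
(\ref{eq:rule}) is a probability law. Since $\mu(g_c)=0$, the law of $c_t$ given
the history is $Q$. Thus $F$ is uniform on $\cB$.

Next, $\mu(\bar f^2)=\sum_{c,c'}Q(c)Q(c')\Cov(f_c,f_{c'})$, and only fresh
clauses contribute. Lemma \ref{lem:factor}, applied to the concatenation of two
independent clauses, shows that this is $o(1)$.

Mutual information is at most the corresponding chi-square divergence. By
(\ref{eq:pred}), the information that $c_t$ adds about $\sigma|_a$ is therefore
at most
\[
\sum_cQ(c)\,\mu\big(\mu(g_c\mid\sigma|_a)^2\big)\le4\lambda+o(1).
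\]
The information that it adds about $\sigma$ is $E\ln(1+g_{c_t}(\sigma))$. This
differs from $E(\mathbf 1\{c_t\in\cA\}\ln\psi_{c_t}(\sigma))$ by
$O(\sqrt\lambda)+o(1)$, because the logarithm is Lipschitz on
$[\theta/2,\infty)$. Sum over the $m=O(2^k)n$ clauses and use Lemma
\ref{lem:messages} for the messages. This gives (\ref{eq:leak}) and
(\ref{eq:info}).
\end{IEEEproof}

From now on $\mu$, $b$, and $q$ refer to the final history unless stated
otherwise. The coordinates of $\sigma$ are independent, so (\ref{eq:leak}) gives
\begin{equation}\label{eq:single}
E\sum_vD(\mu_v\|u)\le\sum_{a=1}^LI(\sigma|_a;\cH)=O(2^{-9k})n.
\end{equation}
Let $b_e^*$ be the largest value of $|b_e|$ at any time. Pinsker's inequality,
Doob's $L^2$ inequality, and Cauchy--Schwarz give
\begin{equation}\label{eq:bias}
E\sum_eb_e^*\le2r\cdot O(2^{-9k/2})n=o_k(1)n.
\end{equation}
In the following lemma we control the final marginals on clauses.

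\begin{lemma}\label{lem:marg}
We have
\begin{equation}\label{eq:close}
E\sum_{c\in\cA}\|\mu_c-\nu\|_1=O(2^{-3k/2})n.
\end{equation}
For any set $\cM$ as in Lemma \ref{lem:bethe},
\begin{equation}\label{eq:match}
E\sum_{c\in\cM}D(\mu_c\|u)\le O(k2^{-k})E|\cM|+O(2^{-3k/2})n.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lem:bethe}, with $EH(\mu)=n\ln2-I(\sigma;\cH)$ and
$H(\mu_v)\le\ln2$. By (\ref{eq:single}), replacing each $T(\mu_c)$ by
$D(\mu_c\|u)=T(\mu_c)+\sum_{e\in c}D(\mu_e\|u)$ costs $O(k2^{-8k})n$. Also
$D(\mu_c\|u)=D(\mu_c\|\nu)+\mu(\ln\psi_c)$. Comparing with (\ref{eq:info}), we
obtain
\begin{multline*}
E\sum_{c\in\cM}D(\mu_c\|u)+E\sum_{c\in\cA\setminus\cL}D(\mu_c\|\nu)\\
\le E\sum_{c\in\cA\cap\cL}\mu(\ln\psi_c)+O(2^{-4k})n.
\end{multline*}
Note that $|\ln\psi_c|=O(1)$. For $\cM=\emptyset$ we have $E|\cL|=o(n)$, and
Pinsker's inequality with Cauchy--Schwarz gives (\ref{eq:close}). For general
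$\cM$, (\ref{eq:close}) bounds the right side by
$D(\nu\|u)E|\cL|+O(2^{-3k/2})n$. Now (\ref{eq:match}) follows from
(\ref{eq:nu}).
\end{IEEEproof}

It remains to show that most fresh clauses are active. This step plays the role
of the second moment, and it is the only one which uses (\ref{eq:gamma}). The
switch between the weights $\theta$ and $\sqrt\theta$ is taken from
\cite{ANP07}.

\begin{lemma}\label{lem:pair}
The expected number of fresh clauses outside $\cA$ is $o_k(1)m$.
\end{lemma}
\begin{IEEEproof}
Fix $1\le a\le L$. The function $J(q)=\ln2-h((1-q)/2)$ is convex and increasing
on $[0,1]$, with $J(q)\ge q^2/2$ and $J(1)=\ln2$. We first show that
$Y\triangleq E\sum_{v\notin U_a}J(q_v^a)$ is $o_k(1)n$.

Let $w_c=\prod_{e\in c}(1+q^a_e)/2$. Under $\bigotimes_{e\in c}\mu_e^a$, each
assignment violates $c$ with probability $\prod_e(1+b_e)/2$, and both do with
probability $\prod_e(1+2b_e+q_e^a)/4$. These numbers are within
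$\sum_{e\in c}|b_e|$ of $2^{-k}$ and $2^{-k}w_c$, respectively. Apply
(\ref{eq:dv}) with $G=(V_c(\sigma)+V_c(\tau))\ln z$, where
$z\in\{\theta,\sqrt\theta\}$, and use $\ln w\le w-1$. This gives
\[
T(\mu_c^a)\ge2^{-k}\big(2\theta\ln z+2(1-z)-(1-z)^2w_c\big)-\Delta_c,
\]
where $\Delta_c=O\big(|\mu(V_c)-\theta2^{-k}|+\sum_{e\in c}|b_e|\big)$. By
(\ref{eq:nu}), (\ref{eq:bias}), and (\ref{eq:close}),
$E\sum_{c\in\cA}\Delta_c=o_k(1)n$.

For $z=\theta$ the bracket equals $2\phi(p)-p^2w_c$. For $z=\sqrt\theta$ it is
at least $\phi(p)$. Call $c\in\cA$ {\it heavy} if $w_c>1/k$, and let $Z$ be the
expected number of heavy clauses. Using $\sqrt\theta$ for heavy clauses and
$\theta$ for the others,
\[
E\sum_{c\in\cA}T(\mu_c^a)\ge2^{-k}\phi(p)(2E|\cA|-Z)-o_k(1)n.
\]
Further, $H(\mu^a_v)\le2\ln2-J(q_v^a)$, and $q_v^a=1$ on $U_a$. So
\[
E\sum_vH(\mu^a_v)\le(2n-|U_a|)\ln2-Y.
\]
Finally, $H(\mu^a)\ge2H(\mu)-|U_a|\ln2$. By (\ref{eq:nu}), (\ref{eq:info}), and
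(\ref{eq:close}), this gives
\[
EH(\mu^a)\ge(2n-|U_a|)\ln2-2^{1-k}\phi(p)E|\cA|-o_k(1)n.
\]
Insert these three estimates in Lemma \ref{lem:bethe} for $\mu^a$, with
$\cM=\emptyset$. The clauses of $\cL$ contribute $o(n)$, and we get
\begin{equation}\label{eq:YZ}
Y\le2^{-k}\phi(p)Z+o_k(1)n.
\end{equation}

A heavy clause has $\sum_{e\in c}(1-q_e^a)\le2\ln k$. By convexity,
$\sum_{e\in c}J(q_e^a)\ge(1-\gamma)k\ln2$ for large $k$. Since the clause was
active, at most $\gamma k$ of its edges belong to $U_a$. Its other edges thus
contribute at least $(1-2\gamma)k\ln2$. Each variable has $k\alpha$ edges, so
\[
Z\le\frac{\alpha Y}{(1-2\gamma)\ln2}.
\]
Together with (\ref{eq:gamma}) and (\ref{eq:YZ}), this proves $Y=o_k(1)n$. By
Cauchy--Schwarz, $E\sum_{v\notin U_a}q_v^a=o_k(1)n$.

Let $W_a$ be the set of $v\notin U_a$ for which $q_v^a>\gamma/2$ at some time.
Doob's maximal inequality gives $E|W_a|=o_k(1)n$. A clause which fails the
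second condition in (\ref{eq:active}) has more than $\gamma k/4$ edges in $W_a$,
or more than $\gamma k/4\ge2k/L$ edges in $U_a$. At most $4\alpha|W_a|/\gamma$
clauses are of the first kind. By the symmetry of $\cB$, the variables of a legal
clause form a uniformly random $k$-set. By Chebyshev's inequality, it is of the
second kind with probability $O(1/k)$. A clause is fresh and not legal with
probability at most $2rk^2n^{-\zeta}$.

By Lemma \ref{lem:factor} and Markov's inequality, a clause is fresh and fails
the first condition in (\ref{eq:active}) with probability $o(1)$. Summing over
the $L$ classes completes the proof.
\end{IEEEproof}

We can now bound the average of $V$ over a symmetric set in terms of its size
alone.

\begin{theorem}\label{thm:set}
Fix $\rho>0$, $p\in(0,p_\rho)$, and $\zeta\in(0,1/2]$. For large $k$ and large
$n$, if $F$ is uniform on a symmetric set $\cB$ with $|\cB|/N!=n^{-Rn}$, then
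\[
\frac{EV(F)}{n}\le\rho(1-p)+o_k(1)+\frac{R}{2(k-1)(1-\zeta)}.
\]
If all members of $\cB$ are simple, the last term can be replaced by
$O(k2^{-k})R$.
\end{theorem}
\begin{IEEEproof}
We count the clauses violated by $\sigma$. By (\ref{eq:nu}) and
(\ref{eq:close}), those in $\cA$ contribute at most $(\rho\theta+o_k(1))n$ in
expectation.

For the other clauses, let $\mu$ denote the law at the time the clause is drawn.
An inactive $c$ is chosen and violated with probability
$Q(c)\mu(V_c(1-\bar f))\le Q(c)(\mu(V_c)+o(1))$. Suppose that it has $s$ stale
positions. Go through its positions in order. At a stale position, the
probability that all literals so far are false does not increase. At a fresh
position $i$ with edge $e$, it is multiplied by $(1+b_e)/2$, up to the additive
error $d_i$ of Lemma \ref{lem:factor}. Hence
\[
\mu(V_c)\le2^{s-k}+\sum_{e\in c}|b_e|+\sum_{i\text{ fresh}}d_i.
\]
By (\ref{eq:bias}) and Lemma \ref{lem:factor}, the two error terms have expected
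total $o_k(1)n$ over all clauses. By Lemma \ref{lem:pair}, inactive clauses with
$s=0$ contribute $o_k(1)n$. At most $n^\zeta$ clauses have $s=k$. For
$1\le s\le k-1$ the ratio $2^s/s$ is nondecreasing, so
\[
2^{s-k}\le\frac{s}{2(k-1)}.
\]
Lemma \ref{lem:stale} now gives the first claim.

For simple formulas we keep the estimates for fresh clauses and treat the others
using the final law $\mu$. Each clause shares a variable with fewer than $2rk$
others. So the clauses which are not fresh can be split greedily into
$2rk=O(k^22^k)$ sets $\cM$ as in Lemma \ref{lem:bethe}. By (\ref{eq:dv}) with
$G=V_c$, we have $\mu(V_c)\le D(\mu_c\|u)+2^{1-k}$. Sum (\ref{eq:match}) over the
sets and apply Lemma \ref{lem:stale}. These clauses then contribute at most
$O(k2^{-k})Rn+o_k(1)n$.
\end{IEEEproof}

\section{Bounds on Failure Probability and Discussion}
We return to regular random formulas and combine the two bounds.

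\begin{theorem}\label{thm:main}
Fix $\rho>0$ and $\epsilon\in(0,1)$, and let $\alpha2^{-k}\to\rho$. For all large
$k$, all $n\ge n_0(k)$, and all $x\in[x_\rho+\epsilon,\lfloor\alpha/2\rfloor]$,
\[
n^{-(2+\epsilon)k(x-x_\rho)n}\le\prob(V\ge xn)\le n^{-(2-\epsilon)k(x-x_\rho)n}.
\]
In particular, for fixed $p\in(0,p_\rho)$, the formula fails to be
$p$-satisfiable with probability $n^{-(2+o_k(1))k\rho(p_\rho-p)n}$.
\end{theorem}
\begin{IEEEproof}
The lower bound is Lemma \ref{lem:lower}. For the upper bound, apply Theorem
\ref{thm:set} to the symmetric set $\cB=\{V\ge xn\}$. Take $\zeta=\epsilon/8$ and
a parameter $p'<p_\rho$ with $\rho(1-p')\le x_\rho+\epsilon^2/8$. Since
$EV(F)\ge xn$ and $x-x_\rho\ge\epsilon$, for large $k$ we get
\[
R\ge2(k-1)(1-\epsilon/8)(1-\epsilon/4)(x-x_\rho).
\]
This is at least $(2-\epsilon)k(x-x_\rho)$. The last claim follows from
$(1-p)2^{-k}m=(\rho(1-p)+o_k(1))n$.
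\end{IEEEproof}

\begin{theorem}\label{thm:simple}
Fix $\rho>0$ and $x\in(x_\rho,\rho)$, and let $\alpha2^{-k}\to\rho$. There is a
constant $C=C(\rho,x)$ such that, for all large $k$ and all $n\ge n_0(k)$,
\[
n^{-Ck2^kn}\le\prob(V\ge xn\mid F\text{ is simple})\le n^{-2^kn/(Ck)}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\cB$ be the set of simple formulas with $V\ge xn$. By Lemma
\ref{lem:simple} it is nonempty, so its probability is at least
$1/N!\ge n^{-(1+o(1))k\alpha n}$. Next fix $p<p_\rho$ with $\rho(1-p)<x$. The
second claim of Theorem \ref{thm:set} gives
$x-\rho(1-p)\le o_k(1)+O(k2^{-k})R$. By Lemma \ref{lem:simple}, conditioning on
simplicity changes the probability only by a factor $e^{O_k(n)}$.
\end{IEEEproof}

Table \ref{tb:rates} compares the three models. In the uniform model,
\cite{ANP07} and \cite{BFU93} give an exponentially small failure probability,
and this order cannot be improved. Indeed, fix $\delta\in(0,1)$ with
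$\alpha/\delta>\alpha_u^*(p)$. With probability $e^{-O_k(n)}$, all clauses use
only the first $\lfloor\delta n\rfloor$ variables. The first moment bound then
rules out $p$-satisfiability with high probability. Regular degrees exclude this
way of failing, and Theorem \ref{thm:main} shows that every remaining way has
cost of order $n\ln n$.

\begin{table}[h]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Model & $-\ln\prob(\text{not $p$-satisfiable})$\\
\hline
uniform & $\Theta_k(n)$\\
\hline
regular, configuration & $(2+o_k(1))k\rho(p_\rho-p)\,n\ln n$\\
\hline
regular, simple & $Rn\ln n$, \ $2^k/(Ck)\le R\le Ck2^k$\\
\hline
\end{tabular}
\end{center}
\caption{Fixed $\rho$ and $p\in(0,p_\rho)$, large $k$, and $n\to\infty$.}
\label{tb:rates}
\end{table}

Since $V\le m/2$ for every formula, Theorem \ref{thm:main} covers nearly the
whole upper tail of $V$. The improvement is one-sided. Under a fixed assignment,
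any given sequence of truth values with half of the edges true has probability
at least $2^{-N}$. So even $V=0$ has probability at least $e^{-O_k(n)}$.

Two questions remain open. Our proof needs a very large $k$, and it says nothing
about the values $k=3,6,12$ tabulated in \cite{RARS}. For simple formulas, the
two bounds on the rate differ by a factor of order $k^2$. We expect that $k2^k$
is the correct order.

\end{document}
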